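\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Loss and recovery of log-unimodality for free positive multiplicative Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the marginal law $\sigma_t\boxtimes\nu$ of free positive multiplicative Brownian motion is log-unimodal either for no $t>0$ or for all large $t$. For log-unimodal $\nu$ we give an explicit time from which it is log-unimodal. Among log-unimodal $\nu$ on $[\alpha,\beta]$, the longest wait is $\log(\beta/\alpha)+1+o(1)$ as $\beta/\alpha\to\infty$. After any positive time of log-unimodality, the number of modes on the logarithmic scale is $1+\sum_j\one_{I_j}(t)$ for finitely many bounded open intervals $I_j$, and we construct an example for every function of this form. As $t\downarrow0$, a Baire generic log-unimodal initial law on $[\alpha,\beta]$ produces infinitely many losses and recoveries.
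\end{abstract}

\section{Introduction}

Hasebe, Ueda and Wang \cite{HUW} studied when free positive multiplicative Brownian motion is unimodal on the logarithmic scale. The subject of this paper is how that property depends on time.

The process belongs to Biane's class of processes with free multiplicative increments \cite{Bia98}. Started from a probability measure $\nu$ on $\R_+=(0,\infty)$, it has the law $\sigma_t\boxtimes\nu$ at time $t$, where $\sigma_t$ is the free analogue of the log-normal distribution. Zhong \cite{Zhong} found a formula for the density of this law. A measure on $\R$ is \emph{unimodal with mode $c$} if it is the sum of a possible atom at $c$ and a density that is non-decreasing to the left of $c$ and non-increasing to the right. A measure $\mu$ on $\R_+$ is \emph{log-unimodal} if its push-forward $\log_*\mu$ is unimodal. We put
\[
U_\nu=\{t>0:\sigma_t\boxtimes\nu\text{ is log-unimodal}\},
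\]
and we write $M_\nu(t)$ for the number of modes of $\log_*(\sigma_t\boxtimes\nu)$.

In the classical case the picture is simple. The number of modes does not increase under Gaussian smoothing \cite{Sil81}, and unimodality is never lost \cite{I56}. More complicated changes in time occur for L\'evy processes with jumps; see \cite{Wat01}. In the free case, \cite{HUW} shows that $U_\nu=(0,\infty)$ if $\log_*\nu$ is symmetric and unimodal, that $U_\nu$ contains a half-line if $\nu$ is supported on a short interval $[\alpha,\beta]$ (the hypothesis forces $\beta/\alpha<1.58$), and that $U_\nu$ can be empty. It also shows that, for each small $t$, some log-unimodal $\nu$ has $t\notin U_\nu$. Parallel results on the line and on the circle are due to Hasebe and Ueda \cite{HU18,HU}, and large-time unimodality of free L\'evy processes was studied by Hasebe and Sakuma \cite{HS}. These results leave open whether log-unimodality, once lost, must come back, how long this can take, and how often it can happen.

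We answer these questions. Theorem \ref{thm:recovery} says that if $\nu$ is log-unimodal, then so is $\sigma_t\boxtimes\nu$ for every
\begin{equation}\label{eq:D}
t\ge D_\nu:=\left(\max_{r>0}\frac2\pi\int_0^\infty\frac{r\xi}{1+r^2\xi^2}\,d\nu(\xi)\right)^{-1}.
\end{equation}
No symmetry, support or moment condition is needed. It follows that, for an arbitrary $\nu$, the set $U_\nu$ is empty or contains a half-line. Theorem \ref{thm:sharp} gives a matching lower bound. Fix $\epsilon>0$ and let $L=\log(\beta/\alpha)$ be large. Then every log-unimodal $\nu$ on $[\alpha,\beta]$ has $[L+1+\epsilon,\infty)\subset U_\nu$, while for one such $\nu$ the set $U_\nu$ misses the whole of $(0,L+1-\epsilon]$.

We then determine everything that can happen after a time $s\in U_\nu$. By Theorem \ref{thm:finite}, $M_\nu=1+\sum_j\one_{I_j}$ on $(s,\infty)$ for finitely many bounded open intervals $I_j$. By Theorem \ref{thm:realize}, any finite family of bounded open intervals in $(0,\infty)$ arises in this way, with exactly the prescribed endpoints, from a compactly supported log-unimodal $\nu$. Finally, Theorem \ref{thm:generic} shows that the finiteness cannot be extended down to time zero: it fails for a Baire generic log-unimodal $\nu$ on any interval $[\alpha,\beta]$.

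Section \ref{sec2} puts Zhong's formula into logarithmic coordinates. Section \ref{sec3} contains two inequalities for critical points, on which the positive results rest. The theorems and constructions are in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Free multiplicative convolution}

If $X$ and $Y$ are free positive operators with laws $\mu$ and $\nu$, then $\mu\boxtimes\nu$ denotes the law of $X^{1/2}YX^{1/2}$. The $\Sigma$-transform turns $\boxtimes$ into multiplication \cite{BV93}, and $\sigma_t$ is defined by
\[
\Sigma_{\sigma_t}(z)=\exp\left(\frac t2\cdot\frac{z+1}{z-1}\right).
\]
Thus $\sigma_0=\delta_1$ and $\sigma_s\boxtimes\sigma_t=\sigma_{s+t}$. This semigroup property and the formula of the next subsection are all that we use from free probability.

\subsection{The density in logarithmic coordinates}\label{sec2.2}

Throughout, $\nu$ is a probability measure on $\R_+$ and $m=\log_*\nu$. For $(x,\theta)$ in the strip $S=\R\times(0,\pi)$, put
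\[
K_\theta(x)=\frac{\sin\theta}{2\theta(\cosh x-\cos\theta)},\qquad
\Theta(x,\theta)=\int_\R K_\theta(x-y)\,dm(y),
\]
and for $t>0$ put
\[
v_t(x)=\inf\{\theta\in(0,\pi):\Theta(x,\theta)\le1/t\}.
\]
Zhong's theorem \cite{Zhong} states that $v_t\colon\R\to[0,\pi)$ is continuous, and that there is a homeomorphism $H_t$ of $\R$ such that $\log_*(\sigma_t\boxtimes\nu)$ has the continuous density $p_t$ given by
\begin{equation}\label{eq:Zhong}
p_t(H_t(x))=\frac{v_t(x)}{\pi t}.
\end{equation}
This is the formula recalled in \cite[Section 2.2]{HUW}, after the substitutions $r=e^{-x}$ and $\xi=e^y$.

The function $\Theta$ is positive and real analytic on $S$, and $\Theta_\theta<0$. The function $\theta\Theta$ is harmonic, because $\theta K_\theta(x)=\operatorname{Im}(1-e^{x+i\theta})^{-1}$. Also, $\Theta(x,\theta)\to0$ as $|x|\to\infty$, and $\Theta(x,\theta)\le K_\theta(0)\to0$ as $\theta\to\pi$. These properties have the following consequences.
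\begin{itemize}
\item For $R\in(0,\pi)$, the numbers $v_t(x)-R$ and $\Theta(x,R)-1/t$ have the same sign. In particular, $v_t$ vanishes at infinity and is non-decreasing in $t$.
\item Where $v_t(x)>0$, it is analytic in $(x,t)$, and $v_t'(x)$ has the sign of $\Theta_x(x,v_t(x))$. If moreover $v_t'(x)=0$, then $v_t''(x)$ has the sign of $\Theta_{xx}(x,v_t(x))$.
\item For $\theta_0,T>0$, the set $\{(x,\theta)\in S:\theta\ge\theta_0,\ \Theta(x,\theta)\ge1/T\}$ is compact.
\end{itemize}

Up to the factor $\pi$, the kernel $\theta K_\theta$ is the Poisson kernel of the strip, and its Fourier transform is $\pi\sinh((\pi-\theta)\xi)/\sinh(\pi\xi)$. In particular,
\begin{equation}\label{eq:mass}
\int_\R K_\theta(x)\,dx=\frac{\pi-\theta}{\theta}.
\end{equation}
For $\psi\in C_c^\infty(\R)$, Fourier inversion shows that
\[
P\psi(x,\theta):=\theta\,(K_\theta*\psi)(x)
\]
extends smoothly to $\theta=0$, with $P\psi(x,0)=\pi\psi(x)$. If $m$ has a density bounded below by a positive constant near $x$, then $\Theta(x,0+)=\infty$, so $v_t(x)>0$ for all $t>0$. If $m$ has a bounded density $f$, then \eqref{eq:mass} gives $v_t\le\pi t\|f\|_\infty$.

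\subsection{Modes and critical points}

\begin{definition}
A \emph{mode} of $p_t$ or of $v_t$ is a point of local maximum at which the function is positive. By \eqref{eq:Zhong} the two functions have the same number of modes, which we denote by $M_\nu(t)\in\N\cup\{\infty\}$.

A \emph{critical point} is a point of $S$ at which $\Theta_x=0$. Its \emph{time} is the value of $1/\Theta$ there. It is \emph{degenerate} if also $\Theta_{xx}=0$.
\end{definition}

The critical points of time $t$ are the points $(x,v_t(x))$ with $v_t(x)>0$ and $v_t'(x)=0$. On each component of $\{v_t>0\}$ the function $v_t$ is analytic and non-constant, so every mode is a strict local maximum. Since $v_t$ vanishes at infinity, $t\in U_\nu$ if and only if $M_\nu(t)=1$. The function $M_\nu$ is lower semicontinuous, because finitely many strict local maxima persist under a small change of $t$.

The next lemma is a rewording of \cite[Lemma 4.1]{HUW}. The use of level sets in such questions goes back to Haagerup and Thorbj{\o}rnsen \cite{HT14}.

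\begin{lemma}\label{lem:criterion}
A time $t>0$ lies outside $U_\nu$ if and only if there are $R\in(0,\pi)$ and $x_1<x_2<x_3$ such that
\begin{equation}\label{eq:criterion}
\Theta(x_2,R)<\frac1t<\min\{\Theta(x_1,R),\Theta(x_3,R)\}.
\end{equation}
In particular, $U_\nu$ is closed in $(0,\infty)$, and for fixed $t$ the set $\{\nu:t\notin U_\nu\}$ is weakly open.
\end{lemma}

\begin{proof}
The function $v_t$ fails to be unimodal exactly when $v_t(x_2)<R<\min\{v_t(x_1),v_t(x_3)\}$ for some $R$ and some $x_1<x_2<x_3$. This is \eqref{eq:criterion}.
\end{proof}

\section{Critical points for log-unimodal distributions}\label{sec3}

In this section $m$ is unimodal with mode $c$. We put
\[
k(y)=K_{\pi/2}(y)=\frac1{\pi\cosh y},\qquad g(y)=\int_{-\infty}^yk(u)\,du=\frac2\pi\arctan e^y.
\]
Then $\pi k=\sin(\pi g)$, and \eqref{eq:D} becomes
\[
\frac1{D_\nu}=\max_{x\in\R}\Theta(x,\pi/2)=\max_{x\in\R}\int_\R k(y-x)\,dm(y).
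\]

\subsection{A sharp lower bound for critical values}

The kernel $K_\theta$ is log-concave exactly when $\theta\ge\pi/2$ \cite[Lemma 3.13]{HUW}. For such $\theta$, the function $\Theta(\cdot,\theta)$ is unimodal by Ibragimov's theorem \cite{I56}. For smaller $\theta$ it can oscillate. We show that the oscillations all take place at or above the level $1/D_\nu$.

\begin{lemma}\label{lem:test}
Let $J$ be a non-degenerate closed interval containing $c$ and the support of $m$. Let $F\in C^1(J)$ have a bounded derivative and satisfy $(y-c)F(y)\ge0$ on $J$ and $F(c)=0$. Then $\int F'\,dm\ge0$.
\end{lemma}

\begin{proof}
By Khinchine's theorem \cite[Chapter 1]{DJ}, $m$ is a mixture of $\delta_c$ and of uniform distributions on intervals with endpoints $c$ and $y\in J\setminus\{c\}$. The integrals of $F'$ against these measures are $F'(c)\ge0$ and $F(y)/(y-c)\ge0$.
\end{proof}

\begin{proposition}\label{prop:key}
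If $\nu$ is log-unimodal, then every critical point $(x,\theta)$ with $\theta\le\pi/2$ satisfies $\Theta(x,\theta)\ge1/D_\nu$.
\end{proposition}

\begin{proof}
Translate $m$ so that $x=0$, and write $K=K_\theta$. The hypothesis is $\int K'\,dm=0$. We have to prove that
\begin{equation}\label{eq:goal}
\int K(y)\,dm(y)\ge\int k(y-z)\,dm(y)
\end{equation}
for every $z\in\R$. After reflecting $m$ if necessary, we may assume $z\ge0$. The mode $c$ can have either sign. We construct two functions to which Lemma \ref{lem:test} applies.

\vspace{2mm}\noindent
{\bf Step 1.} The ratio
\[
\frac{g(y)-g(y-z)}{k(y)}=\int_0^z\frac{\cosh y}{\cosh(y-u)}\,du
\]
is non-decreasing in $y$. Let $\ell$ be its value at $y=c$. Then
\[
F_1(y)=g(y)-g(y-z)-\ell k(y)
\]
satisfies $F_1(c)=0$ and $(y-c)F_1(y)\ge0$.

We use the variables $\phi=\pi g(y)\in(0,\pi)$ and $s=\sin\phi=1/\cosh y$, for which $d\phi=s\,dy$. Their values at $y=c$ are denoted by $\phi_c$ and $s_c$. We have
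\begin{equation}\label{eq:ell}
0\le\ell\le\frac{g(c)}{k(c)}=\frac{\phi_c}{s_c}.
\end{equation}

\vspace{2mm}\noindent
{\bf Step 2.} Put $\kappa=\cos\theta\in[0,1)$ and $A=\pi\sin\theta/(2\theta)$, so that $\pi k=s$ and $\pi K=As/(1-\kappa s)$. By concavity of the sine,
\[
-\frac{d}{d\theta}\frac{\sin\theta}\theta=\int_0^1u\sin(u\theta)\,du\ge\frac{\sin\theta}3 .
\]
Integrating from $\theta$ to $\pi/2$ gives
\begin{equation}\label{eq:A}
A\ge1+\frac{\pi\kappa}6\ge1+\frac\kappa2 .
\end{equation}
Let $j=0$ if $c\ge0$ and $j=1$ if $c<0$. Define $\lambda=\ell(1-\kappa j)(1-\kappa s_c)/A$ and
\[
F_2(y)=\int_c^y(K(u)-k(u))\,du+\ell\,(k(y)-k(c))-\lambda\,(K(y)-K(c)).
\]
Since $\pi(K(y)-K(c))=A(s-s_c)/((1-\kappa s)(1-\kappa s_c))$, we have $\pi F_2(y)=G_1+G_2$, where
\[
G_1=\int_{\phi_c}^{\phi}\frac{A-1+\kappa\sin u}{1-\kappa\sin u}\,du,\qquad
G_2=\frac{\ell\kappa(s-s_c)(j-s)}{1-\kappa s}.
\]
We claim that $(y-c)F_2(y)\ge0$ for all $y$. Clearly $(y-c)G_1\ge0$.

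Case I: $c\ge0$. Here $G_2=\ell(s_c-s)\kappa s/(1-\kappa s)$. This is non-negative for $y\ge c$ and non-positive for $-c\le y\le c$, so only $y<-c$ remains. For such $y$ we have $s<s_c$, and $\sin u\ge s$ on $[\phi,\phi_c]$. Therefore
\[
G_1\le-(\phi_c-\phi)\frac{\kappa s}{1-\kappa s}.
\]
By \eqref{eq:ell}, and because $u/\sin u$ increases on $(0,\pi)$,
\[
\ell(s_c-s)\le\phi_c-\frac{\phi_c}{s_c}\,s\le\phi_c-\phi .
\]
Hence $G_1+G_2\le0$.

Case II: $c<0$. Now $G_2$ is non-positive for $y\le c$ and non-negative for $c\le y\le-c$, so only $y>-c$ remains. Write $\phi=\pi/2+\tau$ with $0<\tau<\pi/2$. Then $s=\cos\tau<s_c$ and $\phi_c<\pi/2$. From $1-s\le1-\kappa s$, \eqref{eq:ell} and \eqref{eq:A} we obtain
\begin{align*}
-G_2&\le\kappa\phi_c\Bigl(1-\frac s{s_c}\Bigr)\le\frac{\kappa\pi}2(1-\cos\tau),\\
G_1&\ge\kappa\int_{\pi/2}^{\phi}\Bigl(\frac12+\sin u\Bigr)du=\kappa\Bigl(\frac\tau2+\sin\tau\Bigr).
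\end{align*}
The function $\tau/2+\sin\tau-\frac\pi2(1-\cos\tau)$ is concave on $[0,\pi/2]$, and its values at the endpoints are $0$ and $1-\pi/4$. Hence $G_1+G_2\ge0$, and the claim is proved.

\vspace{2mm}\noindent
{\bf Step 3.} The derivative of $F_1+F_2$ is $K(y)-k(y-z)-\lambda K'(y)$. Lemma \ref{lem:test} and the hypothesis $\int K'\,dm=0$ now give \eqref{eq:goal}.
\end{proof}

\subsection{A lower bound for the heights of modes}

By \eqref{eq:Zhong}, the value of the density that corresponds to a critical point $(x,\theta)$ is $\theta\Theta(x,\theta)/\pi$. The next estimate keeps this value away from zero. It will prevent modes from escaping into the tails or towards the edge of the support.

\begin{proposition}\label{prop:height}
There is an absolute constant $c_0>0$ with the following property. If $\nu$ is log-unimodal, then every critical point $(x,\theta)$ with $\theta\le\pi/2$ satisfies $\theta\Theta(x,\theta)\ge c_0/D_\nu$.
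\end{proposition}

\begin{proof}
By translation and reflection we may assume $x=0$ and $c\le0$. Write $K=K_\theta$ and $h=\theta\Theta(0,\theta)$, and let $f$ be the density of the absolutely continuous part of $m$. The letter $C$ denotes absolute constants. It is enough to find a positive measure $m_1$ such that
\begin{equation}\label{eq:split}
m\le Ch\,dy+m_1,\qquad m_1(\R)\le Ch.
\end{equation}
Indeed, $\int k=1$ and $k\le1/\pi$, so \eqref{eq:split} implies $1/D_\nu\le Ch$.

For $|y|\le2\theta$ we have $\theta K(y)\ge1/(C\theta)$, and therefore
\begin{equation}\label{eq:local}
m([-2\theta,2\theta])\le C\theta h.
\end{equation}
If $c\ge-\theta$, then \eqref{eq:local} and the monotonicity of $f$ give $f\le Ch$ outside $[-2\theta,2\theta]$. In this case we take for $m_1$ the restriction of $m$ to that interval.

Suppose that $c<-\theta$, and put $a=f(0)$. Then $a\le Ch$ by \eqref{eq:local}. Also $a>0$, since otherwise $m$ would be concentrated on $(-\infty,0)$, where $K'>0$. Choose $b\in(-\infty,c]$ such that $f\ge a$ almost everywhere on $[b,0]$ and $f\le a$ almost everywhere outside. Let $m_1$ be the restriction of $m-a\,dy$ to $[b,0]$. Then $m_1\ge0$ and $m\le a\,dy+m_1$. Since $K'(y)$ has the sign of $-y$,
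\[
0=\int K'\,dm\ge\int K'\,dm_1+a\int_b^\infty K'(y)\,dy=\int K'\,dm_1-aK(b).
\]
For $b\le y\le-\theta$, both $\cosh y-1$ and $1-\cos\theta$ are at most $\sinh|y|$, so
\[
K'(y)=K(y)\frac{\sinh|y|}{\cosh y-\cos\theta}\ge\frac{K(b)}2 .
\]
It follows that $m_1([b,-\theta])\le2a$. Together with \eqref{eq:local}, this proves \eqref{eq:split}.
\end{proof}

\section{Main results}\label{sec4}

Our first theorem shows that log-unimodality is always recovered. By \eqref{eq:Zhong} the density $p_t$ is less than $1/t$, and the condition $t\ge D_\nu$ says exactly that $\max p_t\ge1/(2t)$.

\begin{theorem}\label{thm:recovery}
If $\nu$ is log-unimodal, then $\sigma_t\boxtimes\nu$ is log-unimodal for every $t\ge D_\nu$. Consequently, for every probability measure $\nu$ on $\R_+$, the set $U_\nu$ is empty or contains a half-line.
\end{theorem}

\begin{proof}
Let $\nu$ be log-unimodal and $t>D_\nu$. Suppose that $v_t$ has two modes $x_1<x_3$. At the corresponding critical points $\Theta=1/t<1/D_\nu$, so $v_t(x_1)$ and $v_t(x_3)$ exceed $\pi/2$ by Proposition \ref{prop:key}. Let $x_2$ minimize $v_t$ on $[x_1,x_3]$. Modes are strict maxima, so we can choose $R$ with
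\[
\max\{\pi/2,v_t(x_2)\}<R<\min\{v_t(x_1),v_t(x_3)\}.
\]
Then \eqref{eq:criterion} holds. This is impossible, because $\Theta(\cdot,R)$ is unimodal for $R\ge\pi/2$. Thus $(D_\nu,\infty)\subset U_\nu$, and $D_\nu\in U_\nu$ since $U_\nu$ is closed.

For the second assertion, take $s\in U_\nu$ and apply the first one to $\sigma_s\boxtimes\nu$.
\end{proof}

We next determine the longest possible wait on a wide interval, up to an error that tends to zero. The example consists of an atom at the end of a plateau, together with one exponentially small step. An atom at the end of a plateau was used earlier in \cite[Theorem 5.6]{HU}, for the Poisson kernel of the circle.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<\beta$ and $L=\log(\beta/\alpha)$. Every log-unimodal $\nu$ supported on $[\alpha,\beta]$ satisfies $D_\nu\le L+\pi$. Moreover, for each $\epsilon\in(0,1)$ there is $L_\epsilon$ such that the following statements hold when $L\ge L_\epsilon$.
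\begin{enumerate}[(1)]
\item Every log-unimodal $\nu$ supported on $[\alpha,\beta]$ satisfies $D_\nu\le L+1+\epsilon$. Hence $\sigma_t\boxtimes\nu$ is log-unimodal for all $t\ge L+1+\epsilon$.
\item There is a log-unimodal $\nu$ supported on $[\alpha,\beta]$ such that $\sigma_t\boxtimes\nu$ is not log-unimodal for any $t\in(0,L+1-\epsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translating or reflecting $m$ changes neither $D_\nu$ nor $U_\nu$. We therefore work with measures $m$ on $[0,L]$.

\vspace{2mm}\noindent
{\bf Step 1.} We prove the upper bounds. We may assume that the mode satisfies $0\le c\le L/2$. Given $d>0$ and $W>L+d$, choose $x\in\R$ with $Wg(c-x)=c+d$, and put
\[
F(y)=Wg(y-x)-y-d.
\]
Then $F(c)=0$ and $F'(y)=Wk(y-x)-1$. If $(y-c)F(y)\ge0$ on $[0,L]$, then Lemma \ref{lem:test} gives $D_\nu\le W$.

Since $\pi k=\sin(\pi g)$, every zero $y\in[0,W-2d]$ of $F$ satisfies
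\[
F'(y)=\frac W\pi\sin\frac{\pi(y+d)}W-1\ge\frac W\pi\sin\frac{\pi d}W-1.
\]
Suppose that the right-hand side is positive and that $c\le W-2d$. Then $c$ is the only zero of $F$ in $[0,W-2d]$, and $(y-c)F(y)\ge0$ on that interval.

For $d=\pi/2$ and $W=L+\pi$, the positivity follows from the inequality $\sin u>2u/\pi$ on $(0,\pi/2)$, and $W-2d=L$. Thus $D_\nu\le L+\pi$.

For $d=1+\epsilon/2$ and $W=L+1+\epsilon$, the positivity holds for large $L$, and $W-2d=L-1$. In particular $F(L/2)\ge0$. This implies $g(L/2-x)>1/2$, that is, $x<L/2$. Hence $F$ is concave on $[L/2,L]$, and
\[
F(L)\ge\frac\epsilon2-W\bigl(1-g(L/2)\bigr)\ge\frac\epsilon2-We^{-L/2}>0
\]
for large $L$. So $F\ge0$ on $[L/2,L]$, which proves (1).

\vspace{2mm}\noindent
{\bf Step 2.} We prove (2). Put $\gamma=1-\epsilon/2$ and $\eta=(1-\gamma)(1-L^{-5})e^{-L/4}$. Define a unimodal probability measure with mode $0$ by
\[
Zm=\gamma\delta_0+\bigl(\one_{[0,L]}(y)+\eta\one_{[0,L/4]}(y)\bigr)\,dy,\qquad Z=L+\gamma+\eta L/4.
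\]
Then
\begin{equation}\label{eq:example}
Z\Theta_x(x,\theta)=\gamma K_\theta'(x)+(1+\eta)K_\theta(x)-\eta K_\theta(x-L/4)-K_\theta(L-x).
\end{equation}
For $y\ge1$ we have, uniformly in $\theta\in(0,\pi)$,
\[
\frac{\theta}{\sin\theta}K_\theta(y)=e^{-y}\bigl(1+2e^{-y}\cos\theta+O(e^{-2y})\bigr),\qquad
\frac{\theta}{\sin\theta}K_\theta'(y)=-e^{-y}\bigl(1+O(e^{-y})\bigr).
\]
We evaluate \eqref{eq:example} at $x_n=L/4+n\log L$ for $n=3$ and $n=6$. The quantities $e^{-x_n}$, $\eta$ and $e^{2x_n-L}$ are exponentially small in $L$. Hence, uniformly in $\theta$ and with $\epsilon$ fixed,
\begin{align*}
\frac{Z\theta e^{x_n}}{(1-\gamma)\sin\theta}\,\Theta_x(x_n,\theta)
&=1-(1-L^{-5})(1+2L^{-n}\cos\theta)+O(L^{-6})\\
&=L^{-5}-2L^{-n}\cos\theta+O(L^{-6}).
\end{align*}
Let $R=\arccos(L^{-2})$. For large $L$ we conclude that
\[
\Theta_x(x_3,\theta)<0\quad(0<\theta\le R),\qquad \Theta_x(x_6,\theta)>0\quad(0<\theta<\pi).
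\]
The function $v_t$ is positive on $(0,L)$ for every $t>0$, and $v_t(x_3)\le R$ when $t\le1/\Theta(x_3,R)$. For all these $t$ we get $v_t'(x_3)<0<v_t'(x_6)$, so $t\notin U_\nu$. Finally, by \eqref{eq:mass},
\[
Z\Theta(x_3,R)\le\gamma K_R(x_3)+(1+\eta)\frac{\pi-R}R=1+O(L^{-2}).
\]
Thus $1/\Theta(x_3,R)\ge L+\gamma-O(L^{-1})\ge L+1-\epsilon$ for large $L$.
\end{proof}

\begin{remark}
For the measure in (2), the very first time of log-unimodality is at least $D_\nu-2\epsilon$. So no positive constant can be subtracted from $D_\nu$ in Theorem \ref{thm:recovery}. At time $t=1/\Theta(x_3,R)$ the same measure has $\max p_t\ge R/(\pi t)$, and $R\to\pi/2$. So the constant $1/2$ in the condition $\max p_t\ge1/(2t)$ is optimal as well. Part (2) also shows that no $\sigma_t$ with $t>0$ preserves log-unimodality, as was asked in \cite[Problem 4.11]{HUW}.
\end{remark}

We turn to the number of modes before the final recovery.

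\begin{theorem}\label{thm:finite}
Suppose that $\sigma_s\boxtimes\nu$ is log-unimodal for some $s\ge0$, and let $r\ge s$ be positive. Then there are finitely many bounded open intervals $I_1,\dots,I_N\subset(r,\infty)$, where $N\ge0$, such that
\[
M_\nu(t)=1+\sum_{j=1}^N\one_{I_j}(t),\qquad t>r.
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} We confine the modes to a compact set. Let $\nu'=\sigma_s\boxtimes\nu$ and $T=r+D_{\nu'}+1$. By Theorem \ref{thm:recovery}, $M_\nu=1$ on $[T-1,\infty)$.

Let $r<t\le T$, and regard $p_t$ as the density at time $t-s$ of the process started from $\nu'$. A mode of $p_t$ then comes from a critical point $(x',\theta')$ for $\nu'$, and its height is $\theta'/(\pi(t-s))$. This height is at least $c_0/(\pi D_{\nu'})$ if $\theta'\le\pi/2$, by Proposition \ref{prop:height}, and at least $1/(2T)$ otherwise.

We now return to the functions $\Theta$ and $v_t$ of $\nu$. By \eqref{eq:Zhong} and $t>r>0$, there is $\theta_0>0$ such that $v_t(x)\ge\theta_0$ for every $t\in(r,T]$ and every mode $x$ of $v_t$. All these points $(x,v_t(x))$ lie in the compact set
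\[
Q=\{(x,\theta)\in S:\theta\ge\theta_0,\ \Theta(x,\theta)\ge1/T\}.
\]

\vspace{2mm}\noindent
{\bf Step 2.} We show that $Q$ contains only finitely many degenerate critical points. The function $h=\theta\Theta_x$ is harmonic on $S$. It does not vanish identically on any horizontal segment, because $\Theta(\cdot,\theta)$ is analytic, positive, and vanishes at infinity.

Near a zero $z_0$ of $h$ we can write $h=\operatorname{Im}\zeta^n$, with $n\ge1$ and a conformal coordinate $\zeta$ that vanishes at $z_0$. So, near $z_0$, the zero set of $h$ consists of $n$ regular analytic arcs through $z_0$, and $\nabla h\ne0$ except possibly at $z_0$. A point other than $z_0$ on such an arc is degenerate exactly when $h_x=0$, that is, when the tangent is horizontal. The coordinate $\theta$ is a non-constant analytic function along each arc, so these points do not accumulate at $z_0$. Thus the degenerate critical points have no accumulation point in $S$.

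\vspace{2mm}\noindent
{\bf Step 3.} Let $t_0\in(r,T)$ be different from the times of the degenerate critical points in $Q$. At a critical point, the Jacobian determinant of $(\Theta,\Theta_x)$ is $-\Theta_\theta\Theta_{xx}$. By the inverse function theorem, $Q$ contains finitely many critical points of time $t_0$. Each of them continues uniquely to nearby times, with the same sign of $\Theta_{xx}$. By compactness, every critical point in $Q$ whose time is close to $t_0$ is one of these continuations. By Step 1, $M_\nu$ is therefore finite and constant near $t_0$.

So $M_\nu$ is finite and locally constant on $(r,\infty)$ outside a finite set. Being lower semicontinuous, it is bounded on $(r,\infty)$. The sets $\{t>r:M_\nu(t)>n\}$, $n\ge1$, are open and bounded, have finitely many components, and are empty for large $n$. Their components, listed for all $n$, are the intervals $I_j$.
\end{proof}

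The following construction shows that nothing more can be said about the intervals. They may overlap, touch or coincide.

\begin{theorem}\label{thm:realize}
Let $I_1,\dots,I_N$ be non-empty bounded open intervals in $(0,\infty)$. There is a log-unimodal probability measure $\nu$ with compact support in $\R_+$ such that
\begin{equation}\label{eq:count}
M_\nu(t)=1+\sum_{j=1}^N\one_{I_j}(t)
\end{equation}
for all $t>0$.
\end{theorem}

\begin{proof}
For $N=0$ we take $\nu=\delta_1$. Let $N\ge1$, and write $I_j=(a_j,b_j)$ with $b_1\ge\dots\ge b_N$. It is enough to assume that all $a_j\ge1$ and to find a compactly supported $\nu$, log-unimodal or not, for which \eqref{eq:count} holds for $t\ge1$. Indeed, if we do this for the intervals $I_j+1$, then $\sigma_1\boxtimes\nu$ is compactly supported and log-unimodal, and it satisfies \eqref{eq:count} for the original intervals.

We perturb a long plateau by an exponentially small multiple of a function $\varphi$. The sign of $v_t'(x)$ will then be governed by $\varphi'(x)-t\sinh x$.

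\vspace{2mm}\noindent
{\bf Step 1.} We define the measures. Choose $\varphi\in C_c^\infty(\R)$ such that $\varphi'\ge0$ on $(-\infty,0]$, $\varphi'(0)>0$, and the function $T(x)=\varphi'(x)/\sinh x$ on $(0,\infty)$ has the following properties:
\begin{itemize}
\item the zeros of $T'$ in $(0,2N+1]$ are $1,2,\dots,2N$, and they are simple;
\item $T(2j-1)=a_j$ and $T(2j)=b_j$ for $1\le j\le N$;
\item $T(2N+1)=1/2$, and $T\le1/2$ on $[2N+1,\infty)$.
\end{itemize}
Thus $T$ falls from $+\infty$ to $a_1$, rises to $b_1$, falls to $a_2$, and so on. This is possible because $a_j<b_j$, $a_{j+1}<b_j$ and $b_N>1/2$. We prescribe $\varphi'$ first, and make it negative far to the right so that its integral vanishes.

For $1\le i\le2N$, choose $\chi_i\in C_c^\infty((i-\frac12,i+\frac12))$ with $\chi_i(x)=\cosh x$ near $i$. For $w\in[-\rho,\rho]^{2N}$ put
\[
\varphi_w=\varphi+\sum_{i=1}^{2N}w_i\chi_i,\qquad T_w(x)=\frac{\varphi_w'(x)}{\sinh x}.
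\]
Then $T_w=T+w_i$ near $i$. Fix $\rho>0$ so small that, on $(0,2N+1]$, every $T_w'$ has the same zeros as $T'$ and $T_w\ge1/2$. Fix $B>2N+1$ such that all the $\varphi_w$ are supported in $[-B+1,B-1]$. For large $L$, define a probability measure $m$ by
\[
Z\,dm(y)=\bigl(\one_{[-L,L]}(y)+\delta\varphi_w(y)\bigr)\,dy,\qquad \delta=\frac{e^{-L}}L,\qquad Z=2L+O(\delta).
\]
All estimates and limits below are uniform in $w$, and $L$ is taken sufficiently large. Note that $v_t>0$ on $[-B,B]$ for all $t>0$. We have
\begin{align}
Z\theta\Theta&=\pi-\theta-\int_{|y|>L}\frac{\sin\theta\,dy}{2(\cosh(x-y)-\cos\theta)}+\delta P\varphi_w,\label{eq:R0}\\
Z\theta\Theta_x&=E\sin\theta+\delta P\varphi_w',\label{eq:R1}
\end{align}
where
\[
E(x,\theta)=-\frac{\sinh x\,\sinh L}{(\cosh(x+L)-\cos\theta)(\cosh(x-L)-\cos\theta)}.
\]
As $L\to\infty$, the function $e^LE$ converges to $-2\sinh x$, with all derivatives, uniformly on $[-B,B]\times[0,\pi]$.

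\vspace{2mm}\noindent
{\bf Step 2.} We treat distant points and large angles. The denominator of $E$ is at most $(\cosh x+\cosh L)^2\le4\cosh^2x\cosh^2L$. For $|x|\ge B$ and all $\theta$, we therefore have
\[
|E|\ge C^{-1}e^{-L-|x|},\qquad\text{while}\qquad |P\varphi_w'|\le Ce^{-|x|}\sin\theta,
\]
with $C$ independent of $L$. By \eqref{eq:R1} and the choice of $\delta$, there is no critical point with $|x|\ge B$.

By \eqref{eq:mass}, $|P\varphi_w''|\le C(\pi-\theta)\le C'\sin\theta/\theta$. Differentiating \eqref{eq:R1}, we obtain on $[-B,B]\times(0,\pi)$
\[
\frac{e^LZ\theta}{\sin\theta}\,\Theta_{xx}=-2\cosh x+o(1)+O\Bigl(\frac1{L\theta}\Bigr).
\]
Hence there is a constant $A>0$, independent of $L$, such that
\begin{equation}\label{eq:concave}
\Theta_{xx}(x,\theta)<0\qquad\text{for }|x|\le B\text{ and }\theta\ge A/L.
\end{equation}

\vspace{2mm}\noindent
{\bf Step 3.} We treat small angles. Put $\theta=\pi\tau/(2L)$. By \eqref{eq:R0}, \eqref{eq:R1} and the smoothness of $P\varphi_w$ up to $\theta=0$,
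\[
\Theta\longrightarrow\frac1\tau,\qquad \frac{Z\theta}{\pi\delta}\,\Theta_x\longrightarrow\varphi_w'(x)-\tau\sinh x
\]
as $L\to\infty$. The convergence holds with all derivatives in $(x,\tau)$, uniformly on compact subsets of $[-B,B]\times(0,\infty)$. By the implicit function theorem, $2Lv_t(x)/\pi\to t$ in the same sense. Therefore
\begin{equation}\label{eq:model}
\Psi(x,t):=\frac{Zv_t(x)}{\pi\delta}\,\Theta_x(x,v_t(x))\longrightarrow\varphi_w'(x)-t\sinh x
\end{equation}
with all derivatives in $(x,t)$, uniformly on such compact sets. The function $\Psi(x,t)$ has the sign of $v_t'(x)$.

Fix $t_0>\max\{A,b_1\}$. For $t\ge t_0$ we have $v_t\ge v_{t_0}\ge A/L$ on $[-B,B]$. By \eqref{eq:concave}, $v_t$ has no local minimum in $(-B,B)$. All its modes lie in that interval, so $M_\nu(t)=1$. This is \eqref{eq:count} for $t\ge t_0$.

\vspace{2mm}\noindent
{\bf Step 4.} We choose $w$ so that \eqref{eq:count} holds for $1\le t\le t_0$. Take $x_0\in(0,1/2)$ with $T>t_0$ on $(0,x_0]$, and put $J=[x_0,2N+1]$. For $1\le t\le t_0$, the limit in \eqref{eq:model} is positive on $[-B,x_0]$ and negative on $[2N+1,B]$. The same is then true of $\Psi$.

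On $J$ the limit equals $(T_w(x)-t)\sinh x$. Fix $t_1>\max_w\max_JT_w$, so that $t_1>t_0$. On $J\times[1/4,t_1]$ we have $\Psi_t<0$, and $\Psi$ is positive at $t=1/4$ and negative at $t=t_1$. On this rectangle $\Psi(x,t)$ therefore has the sign of $T_{L,w}(x)-t$, for a function $T_{L,w}(x)$ that is smooth in $(x,w)$. By \eqref{eq:model}, $T_{L,w}\to T_w$ in $C^2(J)$.

It follows that $T_{L,w}'$ has exactly $2N$ zeros in $J$. They are simple, and they are alternately minima and maxima of $T_{L,w}$, beginning with a minimum. The vector of the values of $T_{L,w}$ at these points is
\[
(a_1,b_1,\dots,a_N,b_N)+w+e_L(w),
\]
where $e_L$ is continuous and tends to $0$ uniformly. Fix $L$ so large that, in addition, $-e_L$ maps the cube $[-\rho,\rho]^{2N}$ into itself. By Brouwer's theorem there is a $w$ with $w+e_L(w)=0$.

For this $w$, the function $T_{L,w}$ has $N$ intervals of increase, and on the $j$th of them it rises exactly from $a_j$ to $b_j$. For $1\le t\le t_0$, the derivative $v_t'$ thus changes sign from negative to positive once for each $j$ with $t\in I_j$, and nowhere else in $[-B,B]$. It has finitely many zeros there, and $v_t'(-B)>0>v_t'(B)$. So the number of modes exceeds the number of these sign changes by one, which is \eqref{eq:count}.
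\end{proof}

The last two theorems give a complete classification away from time zero.

\begin{corollary}\label{cor:class}
Let $s>0$.
\begin{enumerate}[(1)]
\item A function $n\colon[s,\infty)\to\N\cup\{\infty\}$ with $n(s)=1$ is the restriction of some $M_\nu$ if and only if $n=1+\sum_j\one_{I_j}$ for finitely many bounded open intervals $I_j\subset(s,\infty)$.
\item A set $U\subset[s,\infty)$ is equal to $U_\nu\cap[s,\infty)$ for some $\nu$ if and only if it is empty or a finite union of closed intervals, one of which is unbounded. Single points count as intervals.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem \ref{thm:finite} with $r=s$ and Theorem \ref{thm:realize}. If $U_\nu\cap[s,\infty)$ is non-empty, then it has a least element by Lemma \ref{lem:criterion}. Applying (1) from that time on gives the necessity in (2). Conversely, the empty set occurs by \cite[Example 4.8]{HUW}. For the other sets $U$, apply Theorem \ref{thm:realize} to the components of $(0,\infty)\setminus U$.
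\end{proof}

\begin{example}
Take $I_j=(j-1,j)$ for $1\le j\le N$. We obtain a compactly supported log-unimodal $\nu$ with $U_\nu=\{1,2,\dots,N-1\}\cup[N,\infty)$. Up to time $N$, the process is log-unimodal at the integers and has two modes at all other times. By repeating the intervals, we can replace two by any larger integer.
\end{example}

The restriction to $[s,\infty)$ in Corollary \ref{cor:class} cannot be removed. For $0<\alpha<\beta$, let $\mathcal U_{\alpha,\beta}$ be the set of log-unimodal probability measures supported on $[\alpha,\beta]$. It is weakly closed by \cite[Lemma 3.4]{HUW}, so it is compact and metrizable in the weak topology.

\begin{theorem}\label{thm:generic}
For every $\nu$ in a dense $G_\delta$ subset of $\mathcal U_{\alpha,\beta}$, both $U_\nu$ and $(0,\infty)\setminus U_\nu$ accumulate at $0$.
\end{theorem}

\begin{proof}
We identify $\mathcal U_{\alpha,\beta}$ with the set of unimodal probability measures $m$ on $[0,L]$, where $L=\log(\beta/\alpha)$. Let $\mathcal A_n$ consist of those with $(0,1/n)\not\subset U_\nu$, and $\mathcal B_n$ of those with $(0,1/n)\cap U_\nu\ne\emptyset$. By Baire's theorem, it suffices to prove that each of these sets has a dense interior.

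\vspace{2mm}\noindent
{\bf Step 1.} The set $\mathcal A_n$ is open by Lemma \ref{lem:criterion}. Unimodal step densities with compact support in $(0,L)$ are dense in $\mathcal U_{\alpha,\beta}$. Let $f$ be one of them, with jumps $d_i$ at the points $y_i$, and let $(a,b)$ be its highest step. Then $\Theta_x(x,\theta)=\sum_id_iK_\theta(x-y_i)$. Away from the points $y_i$, this gives
\[
\Theta_x(x,0+)=\sum_i\frac{d_i}{2\cosh(x-y_i)-2}.
\]
The jump at $a$ is positive, so the sum is positive at some $x_2\in(a,b)$ close to $a$.

Put $x_1=(a+x_2)/2$, add $\eta\one_{(a,x_1)}$ to $f$, and normalize. The new density is unimodal. For small $\eta>0$ it still has $\Theta_x(x_2,0+)>0$, but now $\Theta_x(x_1,0+)=-\infty$. Since $v_t$ is positive at $x_1$ and $x_2$ and tends to $0$ with $t$, we have $v_t'(x_1)<0<v_t'(x_2)$ for all small $t$. Hence $\mathcal A_n$ is dense.

\vspace{2mm}\noindent
{\bf Step 2.} Consider the unimodal densities $f\in C^\infty(\R)$ with $\{f>0\}=(0,L)$ such that $f'$ has a single zero $c$ in $(0,L)$ and $f''(c)<0$. These are dense as well. Indeed, we can mollify a step density as above with a kernel narrower than its highest step, add a small multiple of such an $f$ with $c$ at the centre of that step, and normalize. We show that every such $f$ is an interior point of $\mathcal B_n$.

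For a measure on $[0,L]$, all critical points have $x\in[0,L]$. If the measure is unimodal, then Proposition \ref{prop:height} and Theorem \ref{thm:sharp} give
\begin{equation}\label{eq:uniform}
\theta\Theta(x,\theta)\ge\frac{c_0}{L+\pi}
\end{equation}
at every critical point with $\theta\le\pi/2$. For the density $f$ we have $\theta\Theta=Pf$. So any limit $(x,0)$ of critical points satisfies $f(x)>0$ and $f'(x)=0$, which means $x=c$. Since $v_t\le\pi t\|f\|_\infty$, for small $t$ all critical points of time $t$ are close to $(c,0)$ and have $\Theta_{xx}<0$. Two of them would have a positive local minimum of $v_t$ between them, so there is exactly one. Fix such a $t<1/n$.

Now let $m_i\to f\,dy$ in $\mathcal U_{\alpha,\beta}$. The corresponding functions $\Theta^{(i)}$ converge to $\Theta$, with all derivatives, locally uniformly on $S$. By \eqref{eq:uniform}, their critical points of time $t$ satisfy
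\[
0\le x\le L,\qquad \theta\ge\min\Bigl\{\frac\pi2,\frac{c_0t}{L+\pi}\Bigr\},\qquad K_\theta(0)\ge\frac1t .
\]
They therefore stay in a compact subset of $S$, and they converge to the unique critical point of time $t$ for $f$. That point is non-degenerate, so the maps $(\Theta^{(i)},\Theta^{(i)}_x)$ are injective on a fixed neighbourhood of it for large $i$. Thus, for large $i$, the measure $m_i$ has only one critical point of time $t$, and it belongs to $\mathcal B_n$.
\end{proof}

Our results do not say which accumulations at time zero are possible.

\begin{problem}
Let $b_1>a_1\ge b_2>a_2\ge\cdots$ tend to $0$. When is $\bigcup_j(a_j,b_j)$ equal to $(0,\infty)\setminus U_\nu$ for some $\nu$?
\end{problem}

\end{document}
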